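\documentclass[twocolumn]{autart}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{natbib}
\allowdisplaybreaks[1]
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\begin{frontmatter}

\title{A Least-Squares Stability Proof for the Variational Bayes\\
Moving Horizon Estimation Adaptive Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short, self-contained proof of the stability theorem of Dong,
Battistelli, Chisci and Cai: for a detectable linear system, their
\textit{variational Bayes} (VB) \textit{moving horizon estimation} (MHE) filter has
bounded mean-square error, provided that the admissible noise covariances are
bounded and uniformly positive definite.
The estimate is first written as the endpoint of a least-squares trajectory.
This trajectory is then compared with one that switches to the true state at an
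intermediate time, and a suitable choice of that time yields the theorem.
No bound on the Riccati recursion or on the Kalman gain, and no Lyapunov function,
is needed.
The resulting error bound is independent of the window length and of the numbers of
VB iterations and importance samples, and it uses only the second moments of the
noises and of the initial error.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{intro}

The Kalman filter (KF) requires the process and measurement noise covariances, which
in applications are seldom known.
Adaptive filters estimate them from the data together with the state
\citep{Mehra}, for instance by \textit{variational Bayes} (VB) inference
\citep{Huang18,Huang20}.
The gains then depend on the noise itself, and the matrix propagated by the Riccati
recursion is no longer the error covariance.
Hence a bound on that matrix is not yet a bound on the error.

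\citet{Dong} combined VB inference with \textit{moving horizon estimation} (MHE).
They proved that the error of the resulting filter is bounded in mean square when the
system is detectable and the admissible covariances are bounded and uniformly
positive definite.
Their proof has four stages.
The Riccati matrices and Kalman gains that generate the prior of each window are
bounded.
A Lyapunov function of the type introduced by \citet{Deyst} is shown to contract.
A stochastic boundedness lemma then controls the error of the prior.
Lastly, a block decomposition of the information matrix carries this bound across the
window.
For the Riccati bounds and the contraction, the reader is referred to the KF
literature.
One could instead appeal to the exponential stability theory of time-varying KFs
\citep{AM}, but this would move the Riccati analysis into the cited result, whose
constants would also have to be uniform over the covariance sequences produced by the
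adaptation.

A different approach rests on the classical equivalence between the KF, unconstrained
MHE with a KF prior, and full information least squares
\citep{Jazwinski,Rao,Aravkin}.
Optimization arguments for filter stability go back at least to \citet{Hager}.
The work closest to the present one is that of \citet{AR19,AR21}, who analyze
nonlinear full information estimation by constructing a Lyapunov-like ``Q-function''.
\citet{RQM} adapt that construction to characterize the asymptotic stability of the KF
with constant noise covariances, including for unstabilizable systems.
Two ideas from this line of work are used below: the remaining cost of an optimal
trajectory can be bounded by steering it to the true one, and detectability converts
a bound on the cost into a bound on the error.
Related analyses of MHE, through sensitivity decay and turnpike properties, are given
in \citep{Shin,Schiller}.

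In this paper, these two ideas are applied on a single finite interval, with the
adapted covariances frozen at their realized values.
They give one inequality for the tail sums of the squared errors.
Evaluating it at the last time at which the mean-square error is below a fixed level
proves the theorem of \citet{Dong} under its original assumptions.
None of the four stages above is needed, and neither is a Q-function or an
infinite-horizon problem.
The tools are completion of squares and the finite $\ell^2$ gain of one stable
time-invariant system.
The bound obtained is moreover uniform in the window length, which is not claimed in
\citep{Dong}.

Section \ref{probm} describes the system and the filter.
Section \ref{fie} proves the least-squares representation of the estimate, and
Section \ref{stability} derives stability from it.
Section \ref{conclusion} concludes the paper.

\section{Problem formulation and preliminaries}
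\label{probm}

The state and the measurements obey
\begin{equation}
x_t = A x_{t-1} + w_{t-1}, \qquad y_t = C x_t + v_t
\label{system}
\end{equation}
for $t \ge 1$.
The filter starts from a given vector $\bar x_0$ and a given matrix $\bar P_0 > 0$.
Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and
$\|u\|_M^2 = u' M u$.
The size of the disturbances is measured by
\[
d_0 = \|x_0 - \bar x_0\|^2, \qquad
d_i = \|w_{i-1}\|^2 + \|v_i\|^2 \quad (i \ge 1),
\]
and the only statistical property to be used is
\begin{equation}
\sigma^2 := \sup_{i \ge 0} E[d_i] < \infty .
\label{sigma}
\end{equation}
In \citep{Dong}, $x_0$ is Gaussian with mean $\bar x_0$ and covariance $\bar P_0$.
The noises are zero-mean, white and Gaussian, and their unknown covariances $Q$ and
$R$ lie in known sets $\mathcal Q$ and $\mathcal R$ of positive definite matrices.
In that setting, (\ref{sigma}) holds with
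$\sigma^2 = \max\{\mathrm{tr}\,\bar P_0,\ \mathrm{tr}\,Q + \mathrm{tr}\,R\}$.

\subsection{The VB MHE filter}
\label{filter}

Let $T \ge 1$ be the window length.
At time $t \ge T$ the filter holds a prior $(\bar x_{t-T}, \bar P_{t-T})$ and performs
$N \ge 1$ VB iterations.
The last iteration uses two weight matrices $\Phi = \Phi_t^{(N-1)}$ and
$\Psi = \Psi_t^{(N-1)}$, and returns the minimizer $\hat x_{t-T:t|t}$ over
$z_{t-T},\ldots,z_t$ of
\begin{align}
&\|z_{t-T} - \bar x_{t-T}\|^2_{\bar P_{t-T}^{-1}} \nonumber\\
&+ \sum_{i=t-T+1}^{t} \left( \|z_i - A z_{i-1}\|^2_{\Phi}
 + \|y_i - C z_i\|^2_{\Psi} \right).
\label{window}
\end{align}
In \citep{Dong} this minimizer is written as $\Omega_t^{-1}\omega_t$, where
$z'\Omega_t z - 2 z'\omega_t + \mathrm{constant}$ is the expansion of (\ref{window}).
Its block at time $t$ is the state estimate $\hat x_{t|t}$.

The filter also computes covariance estimates $\hat Q_t$, $\hat R_t$ and uses them to
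advance the prior by one KF step.
With $i = t-T+1$,
\begin{align}
\tilde x_i &= A \bar x_{i-1}, \qquad
\tilde P_i = A \bar P_{i-1} A' + \hat Q_t, \label{kf1}\\
K_i &= \tilde P_i C' \big( C \tilde P_i C' + \hat R_t \big)^{-1}, \label{kf2}\\
\bar x_i &= (I - K_i C)\, \tilde x_i + K_i y_i, \label{kf3}\\
\bar P_i &= (I - K_i C)\, \tilde P_i . \label{kf4}
\end{align}

The matrices $\hat Q_t$ and $\Phi_t^{(N-1)}$ are weighted averages of $Q$ and of
$Q^{-1}$, respectively, over $Q \in \mathcal Q$.
Likewise, $\hat R_t$ and $\Psi_t^{(N-1)}$ are weighted averages of $R$ and of $R^{-1}$
over $R \in \mathcal R$.
Each average is taken with respect to an inverse Wishart density restricted to the
set, either exactly or by self-normalized importance sampling with $J$ samples.%
\footnote{If no sample falls in the set, the sampling formulas of \citet{Dong} are
undefined. Any convention that again returns such an average, for example keeping the
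previous value, may be adopted.}
The parameters of these densities depend on the data and on a forgetting factor
$\rho$.
Their update is not recalled here, since the proof applies to arbitrary nonnegative
averaging weights of total mass one.

\section{Full information form of the estimate}
\label{fie}

Fix a time $t \ge T$ and a realization of all random quantities, including the
importance samples.
Assign to each stage $i$ the covariances through which it enters $\hat x_{t|t}$:
\begin{equation}
(Q_i, R_i) =
\begin{cases}
(\hat Q_{i+T-1}, \hat R_{i+T-1}), & 1 \le i \le t-T,\\
(\Phi^{-1}, \Psi^{-1}), & t-T < i \le t,
\end{cases}
\label{weights}
\end{equation}
with $\Phi$, $\Psi$ as in (\ref{window}).
These are now fixed positive definite matrices.
For a trajectory $z = (z_0,\ldots,z_t)$, define the stage costs
\begin{align*}
\ell_0(z) &= \|z_0 - \bar x_0\|^2_{\bar P_0^{-1}},\\
\ell_i(z) &= \|z_i - A z_{i-1}\|^2_{Q_i^{-1}} + \|y_i - C z_i\|^2_{R_i^{-1}}
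\quad (i \ge 1).
\end{align*}
The quadratic part of $\sum_{i=0}^t \ell_i$ vanishes only at $z = 0$, so this sum has
a unique minimizer $\hat z = (\hat z_0,\ldots,\hat z_t)$.
The next result is the classical equivalence mentioned in the introduction.
Its proof is included for completeness.

\begin{proposition}
\label{prop}
The filter estimate is the endpoint of the full information minimizer, that is,
$\hat x_{t|t} = \hat z_t$.
\end{proposition}

{\bf Proof.\,}
We show by induction that, for $0 \le i \le t-T$, we have $\bar P_i > 0$ and
\begin{equation}
\min_{z_0,\ldots,z_{i-1}} \sum_{j=0}^{i} \ell_j(z)
= \|z_i - \bar x_i\|^2_{\bar P_i^{-1}} + \mathrm{constant}.
\label{arrival}
\end{equation}
For $i = 0$ this is the definition of $\ell_0$.
The step from $i-1$ to $i$ consists of the two identities
\begin{align}
&\min_{u} \Big( \|u - \bar x_{i-1}\|^2_{\bar P_{i-1}^{-1}}
 + \|z_i - A u\|^2_{Q_i^{-1}} \Big) \nonumber\\
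&\qquad = \|z_i - \tilde x_i\|^2_{\tilde P_i^{-1}}, \label{predict}\\
&\|z_i - \tilde x_i\|^2_{\tilde P_i^{-1}} + \|y_i - C z_i\|^2_{R_i^{-1}} \nonumber\\
&\qquad = \|z_i - \bar x_i\|^2_{\bar P_i^{-1}} + \mathrm{constant}. \label{correct}
\end{align}
For (\ref{predict}), put $\eta = \tilde P_i^{-1}(z_i - \tilde x_i)$.
At $u = \bar x_{i-1} + \bar P_{i-1} A' \eta$ we have $z_i - Au = Q_i \eta$, so the
gradient in $u$ vanishes and the value is $\eta' \tilde P_i \eta$.

For (\ref{correct}), put $\Lambda = \tilde P_i^{-1} + C' R_i^{-1} C > 0$.
Since $\Lambda \tilde P_i C' = C' R_i^{-1}(C \tilde P_i C' + R_i)$, equation
(\ref{kf2}) gives $\Lambda K_i = C' R_i^{-1}$, and hence
$\Lambda (I - K_i C) = \tilde P_i^{-1}$.
By (\ref{kf3})-(\ref{kf4}), $\bar P_i = \Lambda^{-1}$ and
$\Lambda \bar x_i = \tilde P_i^{-1} \tilde x_i + C' R_i^{-1} y_i$.
Thus the two sides of (\ref{correct}) have the same quadratic and linear terms.

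By (\ref{arrival}) with $i = t-T$, minimizing the full cost over the states that
precede the window leaves (\ref{window}) plus a constant.
The two minimizers therefore agree on the window.
\hfill $\square$

\section{Stability analysis}
\label{stability}

The error $e_t = x_t - \hat x_{t|t}$ is now bounded under the three assumptions of
\citet{Dong}.

\textbf{A1.} $(A,C)$ is detectable: for some $L$, the matrix $F = A - LC$ has spectral
radius less than one.

\textbf{A2.} Every $Q \in \mathcal Q$ satisfies
$\underline\alpha I \le Q \le \overline\alpha I$, for fixed
$\underline\alpha, \overline\alpha > 0$.

\textbf{A3.} Every $R \in \mathcal R$ satisfies
$\underline\beta I \le R \le \overline\beta I$, for fixed
$\underline\beta, \overline\beta > 0$.

Averaging preserves such matrix bounds and inversion reverses them.
Hence all the matrices in (\ref{weights}) satisfy
\begin{equation}
\underline\alpha I \le Q_i \le \overline\alpha I, \qquad
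\underline\beta I \le R_i \le \overline\beta I .
\label{bounds}
\end{equation}
With $t$ and the realization still fixed, let $\varepsilon_i = x_i - \hat z_i$ for
$0 \le i \le t$, and set $\varepsilon_{-1} = 0$.
By Proposition \ref{prop}, $\varepsilon_t = e_t$.

\begin{lem}
\label{lemma}
Under A1-A3 there is a constant $c > 0$, depending only on $A$, $C$, $\bar P_0$,
$\underline\alpha$, $\overline\alpha$, $\underline\beta$, $\overline\beta$, such that
for $0 \le k \le t$
\begin{equation}
\sum_{i=k}^{t} \|\varepsilon_i\|^2
\le c \, \Big( \|\varepsilon_{k-1}\|^2 + \sum_{i=k}^{t} d_i \Big).
\label{tail}
\end{equation}
\end{lem}

{\bf Proof.\,}
Let $B$ be the bracket in (\ref{tail}), and write $\lesssim$ for an inequality up to a
factor depending only on the listed quantities.

\textit{Optimality bounds the cost.}
Compare $\hat z$ with the trajectory that switches to the true state at time $k$,
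\[
z = (\hat z_0, \ldots, \hat z_{k-1}, x_k, \ldots, x_t),
\]
keeping the weights unchanged.
At the stages $i < k$ the two trajectories have the same costs.
At the stages $i > k$ the residuals of $z$ are $w_{i-1}$ and $v_i$.
At stage $k$ they are $w_{k-1} + A \varepsilon_{k-1}$ and $v_k$, or just
$x_0 - \bar x_0$ if $k = 0$.
Minimality of $\hat z$ and the lower bounds in (\ref{bounds}) give
\begin{equation}
\sum_{i=k}^{t} \ell_i(\hat z) \le \sum_{i=k}^{t} \ell_i(z) \lesssim B .
\label{cost}
\end{equation}

\textit{Detectability bounds the error.}
We have $\varepsilon_0 = (x_0 - \bar x_0) - (\hat z_0 - \bar x_0)$ and, for $i \ge 1$,
\begin{align*}
\varepsilon_i - A \varepsilon_{i-1} &= w_{i-1} - (\hat z_i - A \hat z_{i-1}),\\
C \varepsilon_i &= (y_i - C \hat z_i) - v_i .
\end{align*}
By the upper bounds in (\ref{bounds}), it follows that for $0 \le i \le t$
\begin{equation}
\|\varepsilon_i - A \varepsilon_{i-1}\|^2 + \|C \varepsilon_i\|^2
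\lesssim \ell_i(\hat z) + d_i .
\label{residual}
\end{equation}
Now write
\[
\varepsilon_i = F \varepsilon_{i-1} + u_i, \qquad
u_i = (\varepsilon_i - A \varepsilon_{i-1}) + L C \varepsilon_{i-1}.
\]
From (\ref{cost}), (\ref{residual}) and $\|\varepsilon_{k-1}\|^2 \le B$ we get
$\sum_{i=k}^t \|u_i\|^2 \lesssim B$.
The sequence $(\varepsilon_{k-1}, \varepsilon_k, \ldots, \varepsilon_t)$ is obtained by
convolving $(\varepsilon_{k-1}, u_k, \ldots, u_t)$ with $(F^j)_{j \ge 0}$, and
$g = \sum_{j \ge 0} \|F^j\|$ is finite by A1.
Young's inequality $\|f * h\|_{\ell^2} \le \|f\|_{\ell^1} \|h\|_{\ell^2}$ then yields
\[
\sum_{i=k}^{t} \|\varepsilon_i\|^2
\le g^2 \Big( \|\varepsilon_{k-1}\|^2 + \sum_{i=k}^{t} \|u_i\|^2 \Big)
\lesssim B ,
\]
which is (\ref{tail}).
\hfill $\square$

The stability theorem follows from a single choice of $k$.

\begin{thm}
\label{theorem}
Suppose that A1-A3 and the moment condition (\ref{sigma}) hold, and let $c$ be the
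constant of Lemma \ref{lemma}.
Then, for every choice of $T$, $N$, $J$ and $\rho$, the error of the VB MHE filter
satisfies
\[
\sup_{t \ge T} E\left[ \|e_t\|^2 \right] \le c\,(1+c)\,\sigma^2 .
\]
\end{thm}

{\bf Proof.\,}
Fix $t \ge T$ and put $a_i = E[\|\varepsilon_i\|^2] \in [0,\infty]$.
Let $k$ be the largest index in $\{0,\ldots,t\}$ with $a_{k-1} \le c \sigma^2$.
It exists because $a_{-1} = 0$, and it is not random.
Since $a_i > c\sigma^2$ for $k \le i < t$, taking expectations in (\ref{tail}) gives
\[
a_t + (t-k)\, c \sigma^2 \le \sum_{i=k}^{t} a_i
\le c^2 \sigma^2 + (t-k+1)\, c \sigma^2 .
\]
Hence $E[\|e_t\|^2] = a_t \le c\,(1+c)\,\sigma^2$.
\hfill $\square$

\begin{remark}
The adaptation enters the proof only through (\ref{bounds}).
Its dependence on the noise is harmless, because (\ref{tail}) holds for every
realization with the same $c$.
The theorem thus holds for any rule for choosing the covariances that respects
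(\ref{bounds}), and for noises that satisfy (\ref{sigma}) but are biased, correlated or
non-Gaussian.
In particular, it covers the bounded time-varying covariances mentioned in Remark~1 of
\citep{Dong}.
\end{remark}

\begin{remark}
The original proof also shows that the initial error is forgotten exponentially.
This was not needed above, but it too follows from (\ref{tail}), by the hole-filling
device of \citet{Widman}.
Put
\[
U_k = \sum_{i=k}^{t} \|\varepsilon_i\|^2 - c \sum_{i=k+1}^{t} d_i .
\]
Then (\ref{tail}) reads $U_k - c\, d_k \le c\, \|\varepsilon_{k-1}\|^2$, while
$U_k - c\, d_k = U_{k-1} - \|\varepsilon_{k-1}\|^2$ for $k \ge 1$.
Adding $c$ times the identity to the inequality gives
$U_k \le \lambda U_{k-1} + c\, d_k$ with $\lambda = c/(1+c) < 1$.
Since $U_0 \le c\, d_0$ and $U_t = \|e_t\|^2$, under A1-A3 every realization satisfies
\[
\|e_t\|^2 \le c \sum_{i=0}^{t} \lambda^{t-i} d_i , \qquad t \ge T .
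\]
\end{remark}

\section{Conclusions}
\label{conclusion}

For detectable linear systems with bounded, uniformly positive definite admissible
covariances, mean-square boundedness of the VB MHE error has been derived by comparing
the least-squares trajectory with one that switches to the true state.
The KF equations serve only to identify the estimate as a minimizer, and none of the
matrices they generate has to be bounded.
The error bound requires only bounded second moments of the disturbances, and it is
the same for all window lengths and all numbers of VB iterations and importance
samples.

\end{document}
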